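# Tight Bounds on Trusted Gradients in Strongly Convex Federated Learning When Benign Updates Are Rare and Anonymous

Claude

*Autonomous unpublished manuscript*

## Abstract

AFLGuard filters client updates against a gradient that the server computes on trusted data. Its analysis spends one trusted gradient per update, whereas its experiments reuse each one many times. We ask how far any method can reduce this cost when updates are anonymous and only one in $\ell$ is benign.

For smooth, strongly convex losses with condition number $\kappa$, a server working alone reaches relative error $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradients. We prove that a black-box server with unlimited client updates still needs
$$\Omega\big(\sqrt\kappa\,\min\{\ell/\log^3\kappa,\ \log(1/\epsilon)\}\big)$$
trusted gradients in the worst case. This holds for large $\kappa$, $\epsilon\le1/200$, $\ell\ge C\log^3\kappa$ and dimension at least $C\kappa^5\log(1/\epsilon)$, even with exact and undelayed benign updates. Thus, once $\ell\ge C\log^3\kappa\,\log(1/\epsilon)$, the clients save at most a constant factor. An inefficient defense matches the whole bound up to $O(\log^4\kappa)$. The proof constructs exponentially many losses that have well-separated minimizers but only polylogarithmically many distinct gradients at each point.

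## 1 Introduction

**Background and Motivation:** Fang, Liu, Gong and Bentley [1] proposed AFLGuard for asynchronous federated learning (FL) with any number of malicious clients. The server accepts an update if it is close to a gradient computed on a trusted dataset. The test ignores who sent the update, which suits a threat model that allows fake clients.

The convergence theorem of [1] assumes zero *server delay*: the trusted gradient is recomputed for every update. The server then performs as many gradient evaluations as all the clients together. The experiments instead refresh the trusted gradient every 10 to 200 iterations, with little loss of accuracy. This suggests a stronger theorem, in which clients do most of the optimization and the server checks them occasionally.

Such a theorem is easy if identities persist. Given $\ell$ clients of which one is benign, the server trains a separate model with each client and tests each result with one trusted gradient. This costs $\ell$ trusted gradients, whatever the condition number and accuracy.

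**Our Work:** We show that no such theorem holds for an arbitrary number of anonymous malicious clients. When the benign fraction is polylogarithmically small, ignoring the clients is worst-case optimal up to a constant factor. Our contributions are the following.

- We construct $2^{\Omega(\sqrt\kappa\log(1/\epsilon))}$ losses of condition number $\kappa$, in polynomial dimension, with pairwise $\epsilon$-separated minimizers. At every point their gradients take only $O(\log^3\kappa\,\log(1/\epsilon))$ values.
- For $\ell\ge C\log^3\kappa$ and sufficiently high dimension, we deduce the lower bound above. It applies to every randomized server that accesses the loss through values and gradients.
- We show that $O(\sqrt\kappa\,\ell\log(2\kappa))$ trusted gradients suffice at every accuracy, given exponentially many client updates. So the value of $\ell$ at which clients stop helping is $\log(1/\epsilon)$, up to factors polylogarithmic in $\kappa$.

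## 2 Preliminaries and Related Work

### 2.1 Background

**Notations:** $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. For binary strings, $a\preceq b$ means that $a$ is a prefix of $b$, and $a\prec b$ that it is a proper prefix. The length of $a$ is $|a|$.

**Standard Facts:** Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Accelerated gradient descent halves the distance to the minimizer using $O(\sqrt\kappa)$ gradients [10].

For a finite convex function $G$, the Moreau envelope $\min_y\{G(y)+\frac\Lambda2\|\theta-y\|^2\}$ is convex and has a $\Lambda$-Lipschitz gradient. That gradient is $\Lambda(\theta-y)\in\partial G(y)$, where $y$ attains the minimum.

### 2.2 Learning with Untrusted Gradients

**Defenses with Trusted Data:** Zeno++ [2], FLTrust [3] and AFLGuard [1] compare client updates with a trusted gradient. Liu et al. [4] improve how the statistical error depends on dimension, using a trusted gradient in every iteration.

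**List-Decodable Learning:** Charikar, Steinhardt and Valiant [5] obtain short lists of candidate models under a malicious majority. Each of their sources is one fixed loss function, which amounts to a persistent identity. Diakonikolas et al. [6] treat gradient oracles whose gross noise is independent of the query point. Other recent work considers bounded adversarial perturbations [7], and occasional trusted certification of biased oracles [8]. We know of no published lower bound on trusted gradients in the model of Section 3.

**Differences from Classical Lower Bounds:** Without clients, $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradients are necessary [9, 10]. In our setting the correct gradient at every point is also available for free, inside a short list. The usual quadratic examples cannot be hidden in fixed lists, because distinct affine gradient maps disagree at a generic point.

We borrow three ideas:

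- shifted maxima and their local smoothing, from Nemirovski and Yudin [9] and Guzmán and Nemirovski [11];
- bounding the expected number of bits that a query reveals, as in Garg et al. [12];
- dyadic rounding, familiar from exponential histograms [13].

The new step is to carry out the rounding inside a convex function, at all points at once, at a constant-factor cost in condition number.

## 3 Problem Formulation

**Threat Model:** The server may send out any model $\theta\in\mathbb R^d$, as often as it likes. Each time it receives $\ell$ updates. At least one equals $\nabla F(\theta)$, and the attacker, who knows $F$, chooses the others and their order. Updates are anonymous. Equivalently, each carries a fresh identity.

**Defense Goals:** The server knows $\mu$, $L$ and a bound $R$ on the norm of the minimizer $\theta^*$. For every admissible loss and every attack, it must output $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\epsilon R$, with probability at least $2/3$.

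**Server's Capability and Knowledge:** A *trusted gradient* is an exact evaluation of $(F(\theta),\nabla F(\theta))$ at a point of the server's choice. Apart from these evaluations and the client updates, the server has no access to $F$. Its computation, memory and randomness are unlimited. We write $Q^*$ for the smallest budget of trusted gradients with which the goal can be met.

## 4 The Attack

**Intuitions:** The attacker fixes a family of losses with few distinct gradients at each point, and makes sure that the server receives all of those gradients. The updates then do not depend on which member of the family is the true loss.

We index losses by the leaves of a binary tree of depth $D\asymp\sqrt\kappa$, with one direction for each node. A loss rewards mass on the path to its leaf and penalizes mass elsewhere. Shallow terms have priority, so one gradient exposes only a little more of the path.

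The difficulty is a model with mass along an entire path. Leaves that depart from this path at different depths would naturally give $D$ different gradients. We therefore penalize departures within dyadic ranges of depths, and give longer ranges slightly more weight. A range then matters only if doubling it changes a monotone potential appreciably, and this can happen only a few times.

**One Stage:** Fix an integer $J\ge4$ and set
$$D=2^J,\qquad A=1000D,\qquad R_0=A^2,\qquad \eta=1/(16R_0^2).$$
*Nodes* are binary strings of length at most $D$. The root is $\emptyset$, and *leaves* have length $D$. Choose unit vectors $u_a\in\mathbb R^{d_0}$, one per node, with $|\langle u_a,u_b\rangle|\le\eta$ for $a\ne b$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d_0=O(D/\eta^2)=O(D^9)$.

Write $x_a=\langle u_a,x\rangle$ and define
$$H_a(x)=\max_{c\preceq a,\ |c|<D}(A-x_{c0}-x_{c1})_+,\qquad w_b(x)=\max_{\mathcal A}\Big(\sum_{c\in\mathcal A}(|x_c|-1)_+^2\Big)^{1/2}.$$
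Here $\mathcal A$ ranges over sets of pairwise incomparable nodes $c\succeq b$.

A *block of level* $j\in\{0,\dots,J\}$ is a pair of nodes $a\prec b$ such that $2^j$ divides $|a|$ and $|b|=|a|+2^j$. It is *open* to a leaf $v$ if $a\preceq v$ and $b\not\preceq v$. Its score is
$$h_{a,b}(x)=H_a(x)+64(D-|b|)+10(1+j/J)\,w_b(x).$$
Let $\phi_v$ be the maximum score of a block open to $v$. For $\|x\|\le2R_0$ put
$$f_v(x)=\max\{\phi_v(x),\ w_\emptyset(x)-A,\ 100(\|x\|-R_0)\}.$$
Elsewhere put $f_v(x)=100(\|x\|-R_0)$.

**Chaining the Stages:** Let $\sigma=1/20$. We define $G_{\mathbf v}$ on $\mathbb R^{Sd_0}$ for each sequence $\mathbf v=(v_1,\dots,v_S)$ of leaves, starting from $G=0$ when $S=0$. For $\mathbf v=(v,\mathbf v')$, let $U$ be the pointwise maximum of all the functions with $S-1$ stages, and set
$$G_{\mathbf v}(x,\theta')=\max\Big\{2f_v(x)-\tfrac A4+\sigma^2U(\theta'/\sigma),\ \ f_v(x)+\sigma^2G_{\mathbf v'}(\theta'/\sigma)\Big\}.\tag{1}$$
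If $f_v(x)\ge A/4$, the first branch attains the maximum and hides $\mathbf v'$.

Finally, let $\Lambda=2\cdot10^4$ and $\mu_0=1/(A^2-1/\Lambda)$. The losses are
$$F_{\mathbf v}(\theta)=\min_y\Big\{G_{\mathbf v}(y)+\frac\Lambda2\|\theta-y\|^2\Big\}+\frac{\mu_0}2\|\theta\|^2.\tag{2}$$
We also read $\mathbf v$ as one string of $SD$ bits.

**Algorithm of the Attack:** For each $\theta$, fix an enumeration of the distinct vectors $\nabla F_{\mathbf v}(\theta)$ over all $\mathbf v$, padded with repetitions to length $\ell$. The benign client supplies one entry and the malicious clients supply the rest.

## 5 Theoretical Security Analysis

**Assumption 1.** *The loss $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\theta^*\|\le R$.*

**Remark.** Our model is the noiseless case of [1], in which every training example has loss $F$. The distributional assumptions of [1] then hold with arbitrarily small noise parameters.

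The following lemma collects what the construction achieves.

**Lemma 1.** *Each $F_{\mathbf v}$ is smooth and strongly convex, with condition number at most $2\cdot10^{10}D^2$. There are $R_1>0$ and $\ell_0=O(J^3)$, with $\ell_0$ independent of $S$, such that the following hold.*

1. *All minimizers have norm at most $R_1$. If $v_s$ and $v'_s$ differ in their first $D/2$ bits for some $s$, the minimizers of $F_{\mathbf v}$ and $F_{\mathbf v'}$ are at least $20^{1-S}R_1/52$ apart.*
2. *At every $\theta$, the pair $(F_{\mathbf v}(\theta),\nabla F_{\mathbf v}(\theta))$ takes at most $S\ell_0$ values as $\mathbf v$ varies.*
3. *For every $\theta$ there is a set $\mathcal T_\theta$ of strings with two properties. For $k\ge1$, at most $64k+2$ of its members extend any given string by exactly $k$ bits. If $z\notin\mathcal T_\theta$, then all $\mathbf v\succeq z$ give the same pair at $\theta$.*

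**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $\kappa\ge C$, $\epsilon\le1/200$, $\ell\ge C\log^3\kappa$ and $d\ge C\kappa^5\log(1/\epsilon)$. In the model of Section 3, under Assumption 1,*
$$Q^*\ \ge\ \frac{\sqrt\kappa}{C}\,\min\Big\{\frac{\ell}{\log^3\kappa},\ \log\frac1\epsilon\Big\}.\tag{3}$$
*Moreover, suppose that a server uses no trusted gradients and outputs a list of $N$ models, one of which is $\epsilon R$-accurate with probability at least $2/3$. Then $\log N$ is at least the right side of (3).*

**Theorem 2.** *In the same model, for all $d,\ell,\kappa\ge1$ and $\epsilon\le1/2$,*
$$Q^*=O\big(\sqrt\kappa\,\min\{\ell\log(2\kappa),\ \log(1/\epsilon)\}\big).$$
*A deterministic server achieves this while sending out at most $(3/\epsilon)^d$ models.*

*Proof.* Theorem 1 is proved in Appendix A.1, Lemma 1 in Appendix A.2, and Theorem 2 in Appendix A.3. ∎

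**Corollary.** *Under the conditions of Theorem 1, if $\ell\ge C\log^3\kappa\,\log(1/\epsilon)$, then $Q^*=\Theta(\sqrt\kappa\log(1/\epsilon))$. This is the cost of training without clients.*

**Remark (server delay).** A server that runs $T$ iterations and computes a trusted gradient every $\tau_s$ iterations uses $\lceil T/\tau_s\rceil$ of them. In the regime of the corollary, it therefore needs $T=\Omega(\tau_s\sqrt\kappa\log(1/\epsilon))$. No acceptance rule, buffering scheme or momentum avoids this linear cost of server delay.

**Remark (asynchrony).** The lower bound does not need batches or an adversarial order. Suppose that each model receives a single update, which is benign independently with probability $1/\ell$. A malicious client sends a uniformly random one of the other $\ell-1$ list entries. Every update is then uniform on the list, whatever $\mathbf v$ is, and the proof is unchanged. By Lemma 1(2), it also holds if clients report loss values.

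## 6 Conclusion and Future Work

For high-dimensional strongly convex losses with rare, anonymous benign updates, a black-box server must in the worst case do a constant fraction of the work of training alone. The zero-delay assumption of AFLGuard therefore cannot be replaced by a general guarantee that moves almost all of this work to the clients.

Our constants are large, and the result does not cover benign fractions like those in the experiments of [1]. It remains open to close the $\log^4\kappa$ gap between Theorems 1 and 2 for intermediate $\ell$, and to achieve Theorem 2 with polynomially many client updates.

## A Appendix

### A.1 Proof of Theorem 1

Take the largest $J$ with $2\cdot10^{10}4^J\le\kappa$, so that $D=\Theta(\sqrt\kappa)$. Let
$$S=\min\{\lfloor\ell/\ell_0\rfloor,\ \lfloor\log_{200}(1/\epsilon)\rfloor\}.$$
For large $C$ we have $J\ge4$, $S\ge1$ and $Sd_0\le d$. Add $\frac{\mu_0}2\|\cdot\|^2$ in any unused coordinates, and rescale so that $\mu_0$ becomes $\mu$ and $R_1$ becomes $R$. Every $F_{\mathbf v}$ now satisfies Assumption 1.

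Draw $\mathbf v$ uniformly. By Lemma 1(2), the attack is feasible and the client updates do not depend on $\mathbf v$. Fix the server's random choices. Since $2\epsilon<20^{1-S}/52$, Lemma 1(1) shows that an accurate output determines the first $D/2$ bits of every $v_s$.

A fixed list of $N$ models therefore succeeds with probability at most $N2^{-SD/2}$. This proves the claim about lists.

For (3), we give the server extra information in the form of a growing prefix of $\mathbf v$. At a trusted query $\theta$, we reveal further bits until the prefix lies outside $\mathcal T_\theta$ or equals $\mathbf v$. By Lemma 1(3), the prefix then determines the answer. The stopping rule uses only revealed bits, so the remaining bits stay uniform. The expected number of new bits per query is thus at most
$$1+\sum_{k\ge1}(64k+2)2^{-k}=131.$$

By Markov's inequality, after $Q$ queries the prefix is longer than $SD/4$ with probability at most $524Q/(SD)$. Otherwise, at least $D/4$ of the first $D/2$ bits of $v_S$ are still uniform, and the output is accurate with probability at most $2^{-D/4}\le1/16$. Hence
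$$\frac23\le\frac{524Q}{SD}+\frac1{16},$$
which gives $Q\ge SD/1000$. ∎

### A.2 Proof of Lemma 1

We prove two lemmas about one stage and then chain the stages.

**Lemma 2.** *Each $f_v$ is nonnegative, convex and $100$-Lipschitz. Each score is $31$-Lipschitz on $B(0,2R_0)$. Put $K_v=\{x:f_v(x)\le A/4\}$.*

1. *For $v\ne v'$, the sets $K_v$ and $K_{v'}$ are at distance at least $A/2$. The distance is at least $A\sqrt D/4$ if $v$ and $v'$ differ in their first $D/2$ bits.*
2. *On $K_v$, every $f_{v'}$ is at most $30A$.*
3. *The minimizer $p_v$ of $f_v+\|\cdot\|^2/(2A^2)$ satisfies $f_v(p_v)\le65D$ and $\|p_v\|\le12A\sqrt D$. In particular, $p_v\in K_v$.*

*Proof.* By Gershgorin's theorem, every set $I$ of at most $16R_0^2$ nodes satisfies
$$\sum_{c\in I}x_c^2\le2\|x\|^2\quad\text{for all }x.\tag{4}$$
So a point of $B(0,2R_0)$ has fewer than $8R_0^2$ nodes with $|x_c|>1$. For two such points $x,y$, apply (4) to $x-y$ on the union of their two sets of nodes. This shows that $w_b$ is $\sqrt2$-Lipschitz on the ball. Since $H_a$ is $2$-Lipschitz, the scores are $31$-Lipschitz there. The functions $w_b$ and $H_a$, and hence the scores, are convex and nonnegative.

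Scores at the origin are at most $2A$. For $1.5R_0\le\|x\|\le2R_0$,
$$100(\|x\|-R_0)\ge33\|x\|\ge31\|x\|+2A.$$
The two formulas for $f_v$ therefore agree on this shell. So $f_v$ is locally, and hence globally, convex and $100$-Lipschitz.

(1) Let $x\in K_v$ and $c\prec v$. Write $c^+$ for the child of $c$ toward $v$, and $c^-$ for the other child. The open block $(c,c^-)$ gives
$$(A-x_{c^+}-x_{c^-})_++10w_{c^-}\le A/4.$$
Every $b\succeq c^-$ has $|x_b|\le w_{c^-}+1$. It follows that $x_b\ge3A/4-1$ for nonempty prefixes $b$ of $v$, and that $|x_b|\le A/40+1$ for $b\not\preceq v$.

So if $x'\in K_{v'}$, then $x_b-x'_b\ge A/2$ for each prefix $b$ of $v$ that is not a prefix of $v'$. One such node gives the first bound. Applying (4) to $D/2$ such nodes gives the second.

(2) On $K_v$ we have $w_\emptyset\le5A/4$. Every score is then at most $A+2(w_\emptyset+1)+64D+20w_\emptyset\le30A$. The other two terms of $f_{v'}$ are shared with $f_v$.

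(3) Let $z=A\sum_{\emptyset\ne c\preceq v}u_c$. As $AD\eta\le1$, the coordinate $z_c$ is within $1$ of $A$ at nonempty prefixes of $v$, and within $1$ of $0$ at all other nodes. Hence $w_\emptyset(z)\le A$, and every block open to $v$ has $H_a(z)\le2$ and $w_b(z)=0$. Also $\|z\|^2\le2A^2D\le R_0^2$. Thus $f_v(z)\le64D$, and
$$f_v(p_v)+\|p_v\|^2/(2A^2)\le65D.$$
Both bounds follow because $f_v\ge0$. ∎

**Lemma 3.** *There is $\ell_0=O(J^3)$ such that the following hold for every $x$, with $\mathcal B=B(x,1/100)$.*

1. *The functions $f_v$ have at most $\ell_0$ distinct restrictions to $\mathcal B$.*
2. *There is a set $\mathcal T$ of nodes with at most $64k+1$ members exactly $k\ge1$ levels below any given node. For $z\notin\mathcal T$, all leaves $v\succeq z$ give the same restriction.*

*Proof.* If $\|x\|\ge1.6R_0$, all the restrictions coincide. Otherwise $\mathcal B\subset B(0,2R_0)$, and it suffices to treat $\phi_v$. All quantities below are evaluated at $x$.

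*Live blocks.* Call a block *live* for $v$ if it is open to $v$ and its score is at least $\phi_v-1$. On $\mathcal B$, each score stays within $0.31$ of its value at $x$, so only live blocks can attain $\phi_v$ there. Consequently, two leaves give the same restriction if every block that is live for either is open to both. Note also that a block $(a,b)$ with $b\not\succ r$ is open either to all leaves extending $r$ or to none.

*Heavy path.* For a non-leaf $r$, let $m_r=\max\{w_{r0},w_{r1}\}$. Every $c\succ r$ has $|x_c|\le m_r+1$, so
$$H_a\le H_r+4m_r+4\quad\text{whenever $a$ and $r$ are comparable.}\tag{5}$$
By the definition of $w$,
$$\sum_iw_{b_i}^2\le w_b^2\quad\text{for pairwise incomparable }b_i\succeq b.\tag{6}$$
The *heavy path* starts at the root and always moves to the child with larger $w$, breaking ties arbitrarily. Along it, $m$ is nonincreasing and at most $4R_0$. The *exit* of a node off this path is its longest prefix on the path.

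Let $(a,b)$ be live for $v$. We claim the following.

**(A)** If $r\prec v$, $r\prec b$ and $m_r\le2t$ for an integer $t\ge1$, then $|b|\le|r|+t$.

**(B)** If $v$ has exit $c$, with $m_c>2$ and $64(|c|+1-|b|)\le m_c$, then $w_b\ge m_c/8$.

For (A), the level-0 block at $r$ that is open to $v$ has score at least $H_r+64(D-|r|-1)$. By (5) and $w_b\le m_r$,
$$h_{a,b}\le H_r+24m_r+4+64(D-|b|).$$
Liveness gives $64(|b|-|r|-1)\le24m_r+5<64t$, which proves (A).

For (B), the block from $c$ to its heavy child is open to $v$ and has score $H_c+64(D-|c|-1)+10m_c$. By (5) and the hypothesis,
$$h_{a,b}\le H_c+64(D-|c|-1)+5m_c+4+20w_b.$$
Liveness gives $20w_b\ge5m_c-5\ge2.5m_c$, which proves (B).

*Proof of part 2.* Let $\mathcal T$ consist of the heavy path together with each node $b$ off it whose exit $c$ satisfies $m_c>2$ and $w_b\ge m_c/8$. By (6), each exit contributes at most 64 nodes at any depth. The nodes $k$ levels below a given node have at most $k$ different exits. This gives the bound $64k+1$.

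Now let $z\notin\mathcal T$ have exit $c$. Suppose that a block with $b\succ z$ is live for some $v\succeq z$. Then $|b|\ge|c|+2$. If $m_c\le2$, this contradicts (A) with $r=c$ and $t=1$. If $m_c>2$, then (B) gives $w_z\ge w_b\ge m_c/8$, contradicting $z\notin\mathcal T$. So no such block is live, and all leaves extending $z$ give the same restriction.

*Proof of part 1.* The leaf of the heavy path contributes one restriction. Leaves whose exit has $m\le2$ all extend the first heavy node $r$ with $m_r\le2$. By (A), they contribute at most two restrictions.

Group the remaining leaves by the scale $t\in\{2,4,8,\dots\}$ for which their exit has $t<m\le2t$. There are $O(J)$ scales, so it suffices to find $O(J^2)$ restrictions per scale.

The exits of one scale form a segment of the heavy path. Apply (A) at the top of this segment. It shows that all leaves exiting at least $t$ levels below the top give one restriction. Split the first $t$ nodes of the segment, or all of them if there are fewer, into at most 64 consecutive pieces of at most $\lceil t/64\rceil$ nodes each.

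Fix a piece with top node $r$. Call a block $(a,b)$ *relevant* if $b\succ r$ and the block is live for some leaf exiting in this piece. Such a leaf's restriction is determined by which endpoints of relevant blocks are its prefixes, and hence by the longest such endpoint, if any. So it suffices to show that there are $O(J^2)$ relevant blocks.

An exit $c$ in the piece has $64(|c|-|r|)\le t<m_c$. By (A) and (B), the lower endpoint of each relevant block lies in
$$W=\{b\succ r:\ |b|\le|r|+t,\ \ w_b\ge t/8\}.$$
Since $w_{r0}^2+w_{r1}^2\le8t^2$, inequality (6) shows that $W$ has at most 512 maximal nodes. Thus $W$ is a union of at most 512 downward paths, each starting at a child of $r$.

Fix one such path $P$, and define the potential
$$\Phi(c)=H_c+64|c|-20w_c.$$
Each of its three terms is nondecreasing along $P$. By (5), its total increase is at most $10t+64t+40t=114t$.

Fix a level $j<J$, and take a relevant level-$j$ block $(a,b)$ with $b\in P$. Its range of depths is one half of a dyadic range of length $2^{j+1}$. Except for at most four such blocks near the ends of $P$, this doubled range lies within the depths of $P$. It then defines a level-$(j+1)$ block $(a',b')$ with both endpoints on $P$.

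Because $a'\preceq a$ and $b\preceq b'$, the block $(a',b')$ is open to every leaf to which $(a,b)$ is open. Liveness of $(a,b)$ therefore gives
$$1\ \ge\ h_{a',b'}-h_{a,b}\ \ge\ \frac{10}Jw_{b'}-\big(\Phi(b')-\Phi(a')\big).$$
We have $w_{b'}\ge t/8$, and the depth term alone makes $\Phi(b')-\Phi(a')\ge1$. Hence
$$\Phi(b')-\Phi(a')\ge\max\{t/J-1,\ 1\}\ge t/(2J).$$

Distinct doubled ranges overlap only at endpoints, so at most $228J$ of them occur. Level $j$ thus contributes at most $456J+4$ relevant blocks on $P$, and level $J$ contributes at most one. Summing over levels and paths gives $O(J^2)$. ∎

**Completing the proof of Lemma 1.** Write $\theta=(\theta^1,\dots,\theta^S)$ with $\theta^s\in\mathbb R^{d_0}$. By induction on (1), $G_{\mathbf v}$ is nonnegative and convex, and it is $200\sigma^{s-1}$-Lipschitz in $\theta^s$. By (2), $F_{\mathbf v}$ is $\mu_0$-strongly convex with a $(\Lambda+\mu_0)$-Lipschitz gradient. The ratio of these constants is $\Lambda A^2=2\cdot10^{10}D^2$.

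*Minimizers.* Let $p_{\mathbf v}=(p_{v_1},\sigma p_{v_2},\dots,\sigma^{S-1}p_{v_S})$. Lemma 2(2) and induction give $G_{\mathbf u}(p_{\mathbf v})\le60A+61\sigma^2A\le61A$ for every $\mathbf u$.

We claim that $p_{\mathbf v}$ minimizes $G_{\mathbf v}+\|\cdot\|^2/(2A^2)$. By induction, it minimizes the second branch of (1) plus this regularizer, because that sum separates in $x$ and $\theta'$. At $p_{\mathbf v}$, the first branch minus the second is at most
$$65D-A/4+61\sigma^2A<0.$$
So $G_{\mathbf v}$ equals the second branch at $p_{\mathbf v}$ and is at least that branch everywhere. This proves the claim.

Minimizing (2) over $\theta$ first leaves $G_{\mathbf v}(y)+\|y\|^2/(2A^2)$. The minimizer of $F_{\mathbf v}$ is therefore $\gamma p_{\mathbf v}$, where $\gamma=\Lambda/(\Lambda+\mu_0)$. Part 1 now follows from Lemma 2(1) and 2(3), with $R_1=13\gamma A\sqrt D$.

*Few answers.* Fix $\theta$. The minimizing point $y$ in (2) satisfies $\Lambda(\theta-y)\in\partial G_{\mathbf v}(y)$. By the Lipschitz bounds, it lies in the box
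$$\prod_sB(\theta^s,\sigma^{s-1}/100).$$
So the restriction of $G_{\mathbf v}$ to this box determines $(F_{\mathbf v}(\theta),\nabla F_{\mathbf v}(\theta))$.

Let $\mathcal B_s=B(\theta^s/\sigma^{s-1},1/100)$. By Lemma 2(1), at most one set $K_v$ meets $\mathcal B_s$. Call its leaf $e_s$, choosing $e_s$ arbitrarily if there is none.

Given $\mathbf v$, let $s$ be the first stage with $v_s\ne e_s$, or $s=S$ if there is none. If $s<S$, the first branch of (1) is maximal at stage $s$ throughout the box, so the later leaves play no role. In either case, the restriction of $G_{\mathbf v}$ to the box is determined by $s$ and by the restriction of $f_{v_s}$ to $\mathcal B_s$. Lemma 3(1) now gives part 2.

*Slow progress.* Let $\mathcal T_s$ be the set from Lemma 3(2) for $\mathcal B_s$, together with all prefixes of $e_s$. Define
$$\mathcal T_\theta=\bigcup_s\{e_1\cdots e_{s-1}z:\ z\in\mathcal T_s\}.$$
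The members that extend a given string by $k$ bits all end in the same stage. Within that stage, they lie at most $k$ levels below a single node. Hence there are at most $64k+2$ of them.

A string $z\notin\mathcal T_\theta$ first disagrees with $e_1\cdots e_S$ in some stage $s$. Either $z$ contains all of $v_s$, or its part in stage $s$ lies outside $\mathcal T_s$. In both cases $z$ determines $s$ and the restriction of $f_{v_s}$ to $\mathcal B_s$. This proves part 3. ∎

### A.3 Proof of Theorem 2

Accelerated gradient descent without clients gives the bound $O(\sqrt\kappa\log(1/\epsilon))$.

For the other bound, the server sends out every point of an $\epsilon R$-net of $B(0,R)$ of size at most $(3/\epsilon)^d$. Call $q\in B(0,R)$ *plausible* if, at every net point $z$, some received update has norm in $[\mu\|z-q\|,\ L\|z-q\|]$. The benign updates make $\theta^*$ plausible.

Let $Z_1$ be the set of plausible points. In phase $i$, put $r_i=\operatorname{diam}Z_i$.

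- If $r_i\le\epsilon R$, output any point of $Z_i$.
- Otherwise, start from a point of $Z_i$ and use $O(\sqrt\kappa\log(2\kappa))$ trusted gradients to find $y$ with $\|y-\theta^*\|\le r_i/(40\kappa)$. Set $Z_{i+1}=Z_i\cap B(y,r_i/(40\kappa))$.

Every $Z_i$ contains $\theta^*$, so the output is accurate. Also $r_{i+1}\le r_i/(20\kappa)$.

Fix a net point $z$ within $\epsilon R$ of $\theta^*$. If phase $i$ uses trusted gradients, then some $q\in Z_i$ has $r_i/3\le\|z-q\|\le2r_i$. As $q$ is plausible, one of the $\ell$ updates received at $z$ has norm in $[\mu r_i/3,\ 2Lr_i]$.

These intervals are disjoint for different phases, since $2Lr_{i+1}\le\mu r_i/10$. So at most $\ell$ phases use trusted gradients, for a total of $O(\sqrt\kappa\,\ell\log(2\kappa))$. ∎
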